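# How Short Can a Shared Projection Be? Bounds for Locally Private Matrix Factorization from Additive Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shin, Kim, Shin and Xiao proposed to scale locally private matrix factorization to $m$ items by letting all users share one random projection of dimension $O(\log m)$. We study how far any such compression can go. In our model, each user gives a Poisson number of $\pm1$ ratings, $s$ on average, to items drawn uniformly with replacement. Her messages depend on these ratings only through one of $R$ additive sketches of $L$ bits, chosen in advance. The server estimates the Gram matrix of the item profiles to small constant accuracy. For $\epsilon\le1$, we show that the optimal number of users under $\epsilon$-local differential privacy is
$$\frac{m^{3+o(1)}}{\epsilon^2s^2}\Big(\frac{s}{RL}\Big)^{\lceil \log(m/R)/\log L\rceil}.$$
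This holds when $s,R,L$ are fixed powers of $m$, $RL^2$ is polynomially smaller than $s$, and the ratio inside the ceiling is not an integer. The upper bound uses two rounds and one bit per user, at any rank. The lower bound holds at rank one, for fully interactive protocols and sketches over any finite abelian group. If $s\ge m^{\Omega(1)}$, one sketch of polylogarithmic length needs $\exp(\Omega(\log^2m/\log\log m))$ users, even without privacy.

**Index Terms**—Local differential privacy, Matrix factorization, Random projection, Sample complexity.

## 1 Introduction

A recommender system learns a description of every item from users who have each rated only a few of them. Under local differential privacy (LDP), each user may reveal very little, so a large catalogue calls for a large population. It is therefore tempting to compress each user's data before randomizing it.

Shin et al. [1] built a matrix factorization system on this idea. Their server draws one $q\times m$ matrix $\Phi$, and every user perturbs a gradient projected by that same matrix. They suggest $q=O(\log m)$. They also report that recovering ratings becomes inaccurate when $q$ is below the number of rated items. Their error bound for the projected algorithm has a gap (see Section 5), which leaves open whether a better projection, randomizer or decoder could deliver the intended saving.

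Earlier work points in both directions. For fully observed vectors, a shared projection makes covariance estimation inconsistent [5]. For Poisson vectors, a single shared measurement can identify all the rates, but that result comes without a sample-size guarantee [6].

This paper counts the users required. We allow every *additive sketch*, in which each rating adds a prescribed element of a finite abelian group. Finite-precision projections, hashed counters and parity checks are examples. Our contributions, in the Poisson sampling model and at small constant accuracy, are as follows.

- **We construct useful sketches far shorter than a user's list of ratings.** No individual rating vector needs to be recoverable. A statistic of degree about $\log(m/R)/\log L$ isolates each item and yields a two-round, one-bit protocol (Theorem 1).
- **We prove a lower bound for all additive sketches chosen in advance.** It applies when $RL^2\log^6m\le s$ (Theorem 2). For polynomially related parameters it matches the construction in the exponent, except at the points where that exponent jumps (Corollary 1).
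- **We locate the threshold for polynomially many users.** With one sketch, constant $\epsilon$ and superpolylogarithmic $s$, length $s^{\Omega(1)}$ suffices and length $s^{o(1)}$ does not (Corollary 3).

Section 2 gives preliminaries and Section 3 describes the systems considered. Section 4 proves both bounds. Section 5 evaluates them and applies them to [1]. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Matrix Factorization

An *instance* consists of an item profile matrix $V\in\mathbb R^{m\times d}$ and a distribution of user profiles $u\in\mathbb R^d$ such that $x=Vu\in[-1,1]^m$. Both are unknown, and $d$ is arbitrary.

Let $1\le s\le m$ be known and put $p=s/m$. Each user independently draws $u$ and rates item $j$ a number $y_j\sim\mathrm{Poi}(p)$ of times. The $y_j$ are independent of each other and of $u$. Given $u$, the ratings are independent signs, and those of item $j$ have mean $x_j$. Let $r_j$ be the sum of her ratings of item $j$. Given $u$, the counts of positive and negative ratings are thus independent Poisson variables with means $p(1\pm x_j)/2$. This is the Poisson form of sampling with replacement, a common model in matrix completion [20].

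The target is
$$C=\mathbb E[xx^T]=V\,\mathbb E[uu^T]\,V^T.$$
Under the normalization $\mathbb E[uu^T]=I$, it determines $V$ up to an orthogonal transformation. An estimator is *$\alpha$-accurate* if $\mathbb E\|\hat C-C\|_F^2\le\alpha^2m^2$ on every instance.

Throughout, $\alpha\in(0,1/200]$ is fixed, $0<\epsilon\le1$, $m$ is sufficiently large, and $\log$ has base 2. Implicit constants may depend on $\alpha$.

**TABLE 1. Notations**

| Notation | Meaning |
|---|---|
| $n,\ m$ | numbers of users and items |
| $s,\ p$ | mean number of ratings per user, and $s/m$ |
| $L,\ R$ | bits per sketch, number of sketches |
| $F_t$ | $(m/s)^2\,(s/(RL))^t$ |
| $K$ | $\lceil 8\log^2m\rceil$ |

### 2.2 Differential Privacy

A protocol may use public randomness and finitely many rounds of finite messages. It may query a user repeatedly.

***Definition 1.*** A protocol is $\epsilon$-LDP if, given the public randomness, changing one user's entire input changes the probability of each transcript by a factor of at most $e^\epsilon$.

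We use the standard *one-bit mechanism* [2], [3]. Put $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)=O(1/\epsilon)$. On input $w\in[-T,T]$, it outputs $\pm Tc_\epsilon$ with probabilities $\frac12\pm\frac{w}{2Tc_\epsilon}$. It is unbiased and $\epsilon$-LDP.

## 3 System Overview

***Definition 2.*** An *$L$-bit additive sketch* is an abelian group $G$ with $|G|\le2^L$, together with elements $g_j^+,g_j^-\in G$ for each item $j$. A user's sketch value is the sum obtained by adding $g_j^\pm$ for each rating $\pm1$ of item $j$.

We may assume that these elements generate $G$. The system has three stages.

(i) Before seeing any data, the server chooses $R$ sketches and splits the users into $R$ cohorts, one per sketch. These choices may be random. A single shared projection is the case $R=1$.

(ii) Each user computes her sketch value, which becomes her only input.

(iii) The server runs a protocol on these inputs and outputs $\hat C$.

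Let $n_\epsilon$ be the least number of users for which some $\epsilon$-LDP system is $\alpha$-accurate. Let $n_\infty$ be the corresponding number when the server sees all sketch values in the clear.

The restriction that matters is sharing. If every pair $j\ne l$ has its own two-counter sketch $(r_j,r_l)$, then polynomially many users suffice, because $\mathbb E[r_jr_l]=p^2C_{jl}$.

## 4 Private Matrix Factorization from Shared Sketches

### 4.1 A Sketch That Isolates Single Items

In Sections 4.1 and 4.2, put $B=\lfloor L/\log^3m\rfloor$ and assume that $t$ is an integer with
$$L\ge\log^4m,\qquad RL\le s,\qquad 2\le t\le\log m,\qquad B^t\ge m/R.\tag{1}$$

Consider a set $J$ of at most $\lceil m/R\rceil$ items, numbered from zero. If item $j$ has base-$B$ digits $j_1,\dots,j_t$, least significant first, give it the label
$$(j^{(1)},\dots,j^{(t)})=(j_1,\ j_1+j_2,\ \dots,\ j_1+j_t)\bmod B.$$
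Labels are distinct, and each coordinate takes each value at most $\lceil m/(RB)\rceil$ times. Put $s_0=p\lceil m/(RB)\rceil$, so that $1\le s_0\le2s/(RB)$.

Draw independent uniform signs $\sigma_j$. The *main counters* of $J$ are the $tB$ sums
$$z_a=\sum_{j\in J:\,j^{(1)}=a}\sigma_jr_j,\qquad c_{i,a}=\sum_{j\in J:\,j^{(i)}=a}y_j\quad(2\le i\le t).$$

***Lemma 1.*** For each $j\in J$ there is a statistic $X_j$, computable from the main counters and the signs, with $\mathbb E[X_j\mid u,\sigma]=x_j$ and
$$(\mathbb E|X_j|^K)^{1/K}\le M:=6(2K)^{t+1}t^{2t}s_0^{t/2}/p.$$

*Proof.* For $l\in J$ let $e(l)=(\mathbf 1[l^{(i)}=j^{(i)}])_{i=2}^t$. The vector $c=\sum_ly_le(l)$ consists of $t-1$ main counters. Define
$$\mathcal E(\theta)=\exp\Big(\langle\theta,c\rangle-p\sum_l(e^{\langle\theta,e(l)\rangle}-1)\Big),\qquad A(c)=\partial_{\theta_2}\cdots\partial_{\theta_t}\mathcal E(0),$$
and set $X_j=\sigma_jz_{j^{(1)}}A(c)/p$.

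Since $\mathbb E\,\mathcal E(\theta)=1$, we have $\mathbb E\,A(c+e(l))=\prod_ie_i(l)$. Apply the Poisson identity $\mathbb E[Nf(N)]=\mathbb E[N]\,\mathbb E f(N+1)$ to the two rating counts of item $l$. It gives
$$\mathbb E[r_lA(c)\mid u]=p\,x_l\prod_ie_i(l).$$
Among the items with $l^{(1)}=j^{(1)}$, the product is nonzero only for $l=j$. This proves unbiasedness.

Let $k=2K$, and write $\|\cdot\|_k$ for the $k$th moment norm. Take complex $\theta$ with all $|\theta_i|=\rho:=1/(kt^2\sqrt{s_0})$. Then $w_l=\langle\theta,e(l)\rangle$ satisfies $|w_l|\le t\rho\le1/k$, and at most $ts_0/p$ of the $w_l$ are nonzero. Hence
$$\ln\mathbb E|\mathcal E(\theta)|^k=p\sum_l\big[e^{k\operatorname{Re}w_l}-1-k\operatorname{Re}(e^{w_l}-1)\big]\le ts_0\cdot2k^2t^2\rho^2\le1.$$
Cauchy's integral formula and Minkowski's inequality give $\|A(c)\|_k\le2\rho^{-(t-1)}$.

We have $\|\mathrm{Poi}(\lambda)\|_k\le\lambda+k$, so $\|\max_ly_l\|_k\le m^{1/k}(1+k)\le4k$. Khintchine's inequality over $\sigma$, followed by Cauchy–Schwarz, yields
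$$\|z_a\|_k^2\le k\,\|\max_ly_l\|_k\,\Big\|\sum_{l^{(1)}=a}y_l\Big\|_k\le4k^2(s_0+k)\le9k^4s_0.$$
Finally, $\|X_j\|_K\le\|z_{j^{(1)}}\|_k\|A(c)\|_k/p\le M$. ∎

### 4.2 Upper Bound: A Two-Round, One-Bit Protocol

Estimating $C_{jl}$ by a product of two such statistics would pay for their variance twice. We instead correlate $X_j$ with a few *anchor* items, whose ratings can be read exactly.

Let $\eta>0$ be a small constant. Put $a_0=\lceil1/\eta\rceil$, $b=\max(\lceil1/p\rceil,a_0)$ and $\kappa=pe^{-pb}$. Then $b=o(m)$, and both $pb$ and $\kappa b$ are $\Theta(1)$.

For a set $S\subset\{1,\dots,m\}$ of $b$ items, let $\xi=r_S$ if the user gave exactly one rating in $S$, and let $\xi=0$ otherwise. The two *anchor counters* $\sum_{l\in S}y_l$ and $\sum_{l\in S}l\,r_l$ determine $\xi$. Moreover, $\mathbb E[\xi\mid u]=\kappa x_S$.

Let $\mathcal K_N$ be the set of $N\times N$ matrices with entries in $[-1,1]$ and nuclear norm at most $N$. *Rounding* a matrix $\tilde Z$ means taking a nearest $\hat Z\in\mathcal K_N$ in operator norm. For every $Z\in\mathcal K_N$,
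$$\|\hat Z-Z\|_F^2\le\|\hat Z-Z\|_{\rm nuc}\|\hat Z-Z\|_{\rm op}\le4N\|\tilde Z-Z\|_{\rm op}.\tag{2}$$

**Algorithm 1** Private Factorization from Shared Sketches

1. *Sketches.* Draw disjoint uniformly random sets $S,S'$ of $b$ items. Split the other items into $R$ sets of size at most $\lceil m/R\rceil$, one per cohort. Each cohort keeps the main counters of its set and the anchor counters of $S$ and $S'$, modulo $2m^3+1$. Call the anchor vectors $\xi,\xi'$.
2. *Round 1.* Each of $n_1$ users receives a fresh public uniform sign matrix $\Omega$. She applies the one-bit mechanism to $\xi'^T\Omega\xi\in[-1,1]$, producing $w$. The server averages $w\Omega/\kappa^2$ and rounds the result to $\hat Z\in\mathcal K_b$.
3. *Round 2.* Draw a uniformly random $A\subset S'$ of size $a_0$. For each $j\notin S\cup S'$ and $a\in A$, take $n_2$ fresh users from the cohort of $j$. Each clips $X_j(\hat Z\xi)_a/(\kappa b)$ to $[-T,T]$, where $T=2M/(\kappa b)$, and applies the one-bit mechanism. Let $\hat\Gamma_{ja}$ be the average report, clipped to $[-1,1]$. For $j\in S\cup S'$, put $\hat\Gamma_{ja}=0$.
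4. *Output.* Form $\Xi=(ma_0)^{-1}\sum_{a\in A}\hat\Gamma_{\cdot a}\hat\Gamma_{\cdot a}^T$. Round $m\,\Xi^{1/4}$ to $\hat C\in\mathcal K_m$.

***Theorem 1.*** Under (1),
$$n_\epsilon\le(\log m)^{O(t)}\,\frac m{\epsilon^2}F_t,\qquad n_\infty\le(\log m)^{O(t)}RF_t.$$

*Proof.* Each user reports once, so Algorithm 1 is $\epsilon$-LDP. Each sketch has $(tB+4)\log(2m^3+1)\le L$ bits.

A counter can wrap around only if the user has more than $m^2$ ratings, which has probability at most $e^s2^{-m^2}$. Since $T,\kappa^{-2}\le2^{\log^2m}$, wraparound adds $o(1)$ to the biases below, and we ignore it.

*Round 1.* The matrix $w\Omega/\kappa^2$ has mean $Z=C_{S',S}\in\mathcal K_b$. We use the matrix Bernstein inequality [8, Theorem 6.1.1]. For independent centered $b\times b$ matrices $W_i$ of norm at most $\Lambda$, it states that
$$\mathbb E\Big\|\sum_iW_i\Big\|_{\rm op}\le\sqrt{2\nu\ln(2b)}+\tfrac13\Lambda\ln(2b),$$
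where $\nu$ bounds the norms of $\sum\mathbb EW_iW_i^T$ and $\sum\mathbb EW_i^TW_i$. For the centered matrices $w\Omega$, take $\nu=n_1c_\epsilon^2b$ and $\Lambda=2c_\epsilon b$. Thus $n_1=O(b^3\log m/\epsilon^2)$ users give expected operator error at most $\eta b$. By (2), $\mathbb E\|\hat Z-Z\|_F^2\le4\eta b^2$.

*Round 2.* Given $u$ and the public choices, $X_j$ and $\xi$ are independent. The unclipped statistic therefore has conditional mean
$$\bar\Gamma_{ja}=\frac1b\sum_{l\in S}C_{jl}\hat Z_{al}\in[-1,1].$$
By Lemma 1, the expected absolute clipping bias is at most $T2^{-K}=o(1)$. Hence $n_2=O(M^2/\epsilon^2)$ gives $\mathbb E|\hat\Gamma_{ja}-\bar\Gamma_{ja}|\le\eta$, and so a mean square error of at most $2\eta$.

Put $\Gamma=C^2/m$ and write
$$\bar\Gamma_{ja}-\Gamma_{ja}=\frac1b\sum_{l\in S}C_{jl}(\hat Z_{al}-C_{al})+\Big(\frac1b\sum_{l\in S}C_{jl}C_{la}-\Gamma_{ja}\Big).$$
For a uniformly random $a\in A$, the first term has mean square at most $4\eta$. Given $a$, the set $S$ is a uniform sample of the other items, so the second has mean square at most $1/b+4/m^2$. The omitted rows form a fraction $o(1)$ of all rows. The expected average of $(\hat\Gamma_{ja}-\Gamma_{ja})^2$ is therefore $O(\eta)$, with an absolute constant.

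*Output.* The matrices $\Gamma_{\cdot a}\Gamma_{\cdot a}^T/m$ have Frobenius norm at most 1, and their average over all items $a$ is $(C/m)^4$. Since $A$ is a uniform sample of at least $1/\eta$ items,
$$\mathbb E\|\Xi-(C/m)^4\|_F^2=O(\eta).$$
Positive semidefinite matrices satisfy $\|X^{1/4}-Y^{1/4}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/4}$ [9, Theorem X.1.1]. Together with (2), this gives $\mathbb E\|\hat C-C\|_F^2=O(\eta^{1/8})m^2$, which is at most $\alpha^2m^2$ for small $\eta$.

We have $M^2\le(\log m)^{O(t)}F_t$ and $b^3=O(m/p^2)=O(mF_t)$. So the total of at most $n_1+ma_0n_2$ users is as claimed.

Without privacy, averaging $\xi'\xi^T/\kappa^2$ over $O(b^2)$ users replaces Round 1. In Round 2, the same $O(M^2)$ users of a cohort serve all its pairs $(j,a)$. The total is $O(RM^2)$. ∎

### 4.3 The Structure of Short Sketches

We now show that every short sketch has few statistics of low order, and that the remaining statistics carry little signal. In Sections 4.3 and 4.4, assume that $t\ge1$ is an integer and
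$$RL^2\log^6m\le s,\qquad (L+1)^{t-1}\le m/(8R).\tag{3}$$
In particular, $t\le\log m$. Put
$$\delta^2=64K^2tRL/s,\qquad\gamma=(12\delta)^t,\qquad\omega=2^{K/2}.$$
For large $m$,
$$(L+1)\delta^2\le2^{-12},\qquad\gamma^2\ge2^{-\log^2m},\qquad\omega\ge2^{4\log^2m}.\tag{4}$$

Fix one sketch. Products of signed measures on $G$ denote convolutions. Let $\tau_g$ be the point mass at $g$, and let $\Delta_g=\tau_g-\tau_0$. For a distribution $Q$, define
$$|g|=\|\sqrt{\tau_gQ}-\sqrt Q\|_2.$$
This quantity is even and subadditive in $g$, and $\|\Delta_gQ\|_1\le2|g|$. Write $\delta_j^2=|g_j^+|^2+|g_j^-|^2$.

Let $Q_\lambda$ be the law of the sum in which each of the $2m$ elements $g_j^\pm$ occurs an independent $\mathrm{Poi}(\lambda)$ number of times. It has full support for $\lambda>0$.

***Lemma 2.*** For some $0<\lambda<p/(8K^2t)$, the choice $Q=Q_\lambda$ gives $\sum_j\delta_j^2\le m\delta^2/(8R)$.

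*Proof.* We have $\partial_\lambda Q_\lambda=\sum_{j,\pm}\Delta_{g_j^\pm}Q_\lambda$. The derivative of the entropy of $Q_\lambda$ is therefore
$$\sum_{j,\pm}\mathrm{KL}(\tau_{g_j^\pm}Q_\lambda\,\|\,Q_\lambda)\ge\sum_j\delta_j^2.$$
The entropy starts at zero and never exceeds $L$. By the mean value theorem, its derivative is at most $8K^2tL/p=m\delta^2/(8R)$ somewhere in the interval. ∎

Fix this $\lambda$ and $Q$. For a signed measure $\mu$ and a nonnegative measure $\nu$, let
$$\chi(\mu\mid\nu)=\Big(\sum_{x\in G}\mu(x)^2/\nu(x)\Big)^{1/2},$$
with $0/0=0$. By Cauchy–Schwarz, $\chi(\mu\mu'\mid\nu\nu')\le\chi(\mu\mid\nu)\chi(\mu'\mid\nu')$, and $\|\mu\|_1\le\chi(\mu\mid\nu)$ when $\nu$ is a distribution. Consequently the norms
$$N_k(\mu)=\min_{\mu=\mu_1+\mu_2}\big\{\chi(\mu_1\mid Q^k)+\omega\|\mu_2\|_1\big\}$$
satisfy
$$N_{k+k'}(\mu\mu')\le N_k(\mu)N_{k'}(\mu'),\qquad N_k(Q^k)\le1.\tag{5}$$

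***Lemma 3.*** If $|g|\le1/64$, then $N_K(\Delta_gQ^K)\le6|g|$.

*Proof.* Let $Q'$ be the restriction of $Q$ to the set $\{x:Q(x)>4Q(x+g)\}$. Write $f(x)=(\sqrt{Q(x)}-\sqrt{Q(x+g)})^2$, so that $\sum_xf(x)=|g|^2$.

On this set, $Q(x)\le4f(x)$ and $Q(x+g)\le f(x)$. Off it, $(Q(x)-Q(x+g))^2/Q(x+g)\le9f(x)$. Therefore
$$\chi(Q'\mid Q)\le2|g|,\qquad\chi(\tau_g(Q-Q')-Q\mid Q)\le3|g|,$$
and so $\chi(\Delta_g(Q-Q')\mid Q)\le5|g|$. Now
$$\Delta_gQ^k=\Delta_g(Q-Q')\,Q^{k-1}+Q'\,\Delta_gQ^{k-1}.$$
By (5), the numbers $\nu_k=N_k(\Delta_gQ^k)$ obey $\nu_k\le5|g|+2|g|\nu_{k-1}$, with $\nu_0\le2\omega$. Hence
$$\nu_K\le\frac{5|g|}{1-2|g|}+2\omega(2|g|)^K\le6|g|.\qquad∎$$

The next lemma is the central step. It says that the logarithms of all small shifts lie very close to one space of dimension at most $L$. Define
$$\ell(X)=\sum_{i=1}^K\frac{(-1)^{i+1}X^i}{i},\qquad\ell_g=\ell(\Delta_g),\qquad\|\mu\|_*=\|\mu Q^{2K}\|_1.$$

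***Lemma 4.*** There is a space $E_1$ of signed measures, of dimension at most $L$, such that every $g$ with $|g|\le\delta$ has some $\ell'_g\in E_1$ with $\|\ell_g-\ell'_g\|_*\le m2^{-K}$.

*Proof.* The polynomial $\ell(X+Y+XY)-\ell(X)-\ell(Y)$ has only monomials of total degree between $K+1$ and $2K$. The sum of the absolute values of its terms at $X=Y=1/4$ is at most $\ln(16/7)+2\ln(4/3)<2$. At $X=Y=1/8$ this sum is thus at most $2^{-K}$.

Now use $\Delta_{g+g'}=\Delta_g+\Delta_{g'}+\Delta_g\Delta_{g'}$, and give each factor of a monomial its own copy of $Q$. We obtain
$$\|\ell_{g+g'}-\ell_g-\ell_{g'}\|_*\le2^{-K}\quad\text{whenever }|g|,|g'|\le1/16.\tag{6}$$

Take any $g_1,\dots,g_{L+1}$ with $|g_i|\le\delta$. For independent uniform signs $\sigma_i$, let $w_k=\sum_{i\le k}\sigma_ig_i$. By Plancherel's identity, $|g|^2=2\,\mathbb E_\psi[1-\operatorname{Re}\psi(g)]$ for a fixed distribution on the characters $\psi$ of $G$. We also have $\mathbb E_\sigma\psi(w_k)=\prod_{i\le k}\operatorname{Re}\psi(g_i)$, and $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[-1,1]$. The same computation applies to any block of the sum, so by (4),
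$$\mathbb E|w_{L+1}-w_k|^2\le2^{-12},\qquad\Pr\big[|w_{L+1}-w_k|>\tfrac1{32}\big]\le\tfrac14\qquad(0\le k\le L+1).$$
Conditioning on the first $k$ with $|w_k|>1/16$ gives
$$\tfrac34\Pr\big[\max_k|w_k|>\tfrac1{16}\big]\le\Pr\big[|w_{L+1}|>\tfrac1{32}\big]\le\tfrac14.$$

So at least $\frac232^{L+1}>|G|$ sign patterns keep every $|w_k|\le1/16$. For such a pattern, apply (6) to $(w_{k-1},g_k)$ when $\sigma_k=1$, and to $(w_k,g_k)$ when $\sigma_k=-1$. Summing gives
$$\Big\|\ell_{w_{L+1}}-\sum_i\sigma_i\ell_{g_i}\Big\|_*\le(L+1)2^{-K}\le m2^{-K}.$$
Two of these patterns have the same endpoint $w_{L+1}$. Subtracting and halving yields
$$\Big\|\sum_ic_i\ell_{g_i}\Big\|_*\le m2^{-K},\qquad c_i\in\{0,\pm1\}\text{ not all zero}.\tag{7}$$

Choose a maximal subset of $\{g:|g|\le\delta\}$ that admits no relation of the form (7). It has at most $L$ elements. Let $E_1$ be the span of their $\ell_g$. Adding any other $g$ with $|g|\le\delta$ creates a relation in which $g$ has coefficient $\pm1$, and this relation supplies $\ell_g'$. ∎

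Put $\bar Q=Q^{K^2t}$.

***Lemma 5.*** There is a space $E$ of dimension at most $(L+1)^{t-1}$ such that every $g$ with $|g|\le\delta$ has some $e_g\in E$ with
$$N_{K^2t}(\Delta_g\bar Q-e_g)\le\tfrac32(12|g|)^t+3m/\omega.$$

*Proof.* Let $E$ be spanned by $\bar Q$ times products of at most $t-1$ elements of $E_1$. Set $e_g=\sum_{i=1}^{t-1}(\ell'_g)^i\bar Q/i!$.

The polynomial $\Psi(X)=X-\sum_{i=1}^{t-1}\ell(X)^i/i!$ has degree at most $Kt$. It is divisible by $X^t$, because $\ell$ agrees with $\ln(1+X)$ through degree $K\ge t$. Its coefficients satisfy
$$\sum_i|\Psi_i|2^{-i}\le\tfrac12+(e^{\ln2}-1)=\tfrac32.$$
Lemma 3 and (5) give
$$N_{K^2t}(\Psi(\Delta_g)\bar Q)\le\sum_{i\ge t}|\Psi_i|(6|g|)^i\le\tfrac32(12|g|)^t.$$

It remains to replace $\ell_g$ by $\ell'_g$. We have $\|\ell_g\|_*\le\sum_{i\ge1}8^{-i}$, so both $\|\ell_g\|_*$ and $\|\ell'_g\|_*$ are at most 1. Telescoping, with one copy of $Q^{2K}$ per factor, gives
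$$\|(\ell_g^i-(\ell'_g)^i)\bar Q\|_1\le i\,m2^{-K}\qquad(i<t).$$
Dividing by $i!$ and summing gives at most $3m2^{-K}$ in $\|\cdot\|_1$, hence at most $3m/\omega$ in $N_{K^2t}$. ∎

For $h\in\mathbb R^m$, let $D_h=\frac12\sum_jh_j(\Delta_{g_j^+}-\Delta_{g_j^-})$.

***Lemma 6.*** There are a subspace $H\subset\mathbb R^m$ of codimension at most $3m/(8R)$, a linear map $h\mapsto a_h$ into signed measures, and a measure $\beta\ge0$ of mass $\zeta\le m/\omega$, such that:

(a) Every unit $h\in H$ has $\chi(a_h\mid\bar Q)\le3\gamma$, and $|D_h\bar Q-a_h|\le\beta$ pointwise.

(b) Over any orthonormal system in $H$, $\sum_h\chi(a_h\mid\bar Q)^2\le\gamma^2m/R$.

*Proof.* Call item $j$ good if $\delta_j\le\delta$. By Lemma 2, at most $m/(8R)$ items are not good. For good $j$, Lemma 5 gives
$$\tfrac12(\Delta_{g_j^+}-\Delta_{g_j^-})\bar Q=e_j+a_j+b_j,\qquad e_j\in E,$$
with
$$\chi(a_j\mid\bar Q)+\omega\|b_j\|_1\le\tfrac32\gamma\delta_j/\delta+3m/\omega\le1.$$
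Summing over good items, put $a_h=\sum h_ja_j$ and $\beta=\sum|b_j|$. By Lemma 2 and (4),
$$\sum_j\chi(a_j\mid\bar Q)^2\le\frac{9\gamma^2m}{16R}+\frac{18m^3}{\omega^2}\le\frac{\gamma^2m}R.$$
The left side is the squared Hilbert–Schmidt norm of $h\mapsto a_h$, which proves (b). It also shows that this map has at most $m/(9R)$ singular values above $3\gamma$.

Let $H$ consist of the $h$ that are supported on good items, satisfy $\sum h_je_j=0$, and are orthogonal to the right singular vectors of those singular values. By (3), each of the three requirements imposes at most $m/(8R)$ linear conditions. Property (a) follows. ∎

### 4.4 Lower Bound: Arbitrary Sketches and Protocols

***Theorem 2.*** Under (3),
$$n_\epsilon\ge(\log m)^{-O(t)}\,\frac m{\epsilon^2}F_t,\qquad n_\infty\ge(\log m)^{-O(t)}RF_t.$$
Both bounds hold even if $d=1$ and every user is known to have $u=1$.

*Proof.* Draw the $v_j$ independently from the density $8\cos^2(4\pi(v-3/8))$ on $[1/4,1/2]$. Its Fisher information is $64\pi^2<632$. The target is $C=vv^T$.

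This prior does not depend on the sketches, so we may fix all public and server randomness. Intersect the $R$ subspaces given by Lemma 6. The intersection $H_0$ has dimension $m'\ge5m/8$. Below, sums over $h$ range over an orthonormal basis of $H_0$.

*Step 1: Reduction to Fisher information.* Let $\hat v\in[1/4,1/2]^m$ minimize $\|\hat C-\hat v\hat v^T\|_F$. Then
$$4\|\hat C-C\|_F^2\ge\|\hat v\hat v^T-vv^T\|_F^2\ge\tfrac12\|\hat v+v\|^2\|\hat v-v\|^2\ge\tfrac m8\|\hat v-v\|^2.$$

Let $w$ be the server's observation, let $f(v,w)$ be the joint density, and put $I=\sum_h\mathbb E(\partial_h\ln\Pr[w\mid v])^2$. As in the van Trees inequality [10], integration by parts gives
$$\mathbb E[\langle h,\hat v-v\rangle\,\partial_h\ln f]=1.$$
Summing over $h$ and applying Cauchy–Schwarz gives $m'^2\le\mathbb E\|\hat v-v\|^2\,(632m'+I)$. If $I\le m/2$, it follows that
$$\mathbb E\|\hat v-v\|^2\ge m/1013,\qquad\mathbb E\|\hat C-C\|_F^2\ge m^2/32416.\tag{8}$$
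This contradicts $\alpha$-accuracy, since $\alpha^2\le1/40000$.

*Step 2: One user.* The law of a user's sketch value factors as $P_v=\bar QY_v$, where $\bar Q$ belongs to her cohort. Here $Y_v$ is the law of the sum in which $g_j^\pm$ has Poisson rate
$$p(1\pm v_j)/2-K^2t\lambda\ge p/8.$$
Differentiating gives $\partial_hY_v=pD_hY_v$. For unit $h\in H_0$, Lemma 6(a) and (4) yield
$$\|\partial_hP_v\|_1\le p\|D_h\bar Q\|_1\le p(3\gamma+\zeta)\le4p\gamma.\tag{9}$$

*Step 3: Private protocols.* Given inputs $g_1,\dots,g_n$, a transcript $w$ has probability $\prod_if_i(w,g_i)$, where $f_i$ is the product of the probabilities of user $i$'s messages. For each possible $w$, privacy gives $\max_gf_i(w,g)\le e^\epsilon\min_gf_i(w,g)$.

Let $\bar f_i=\sum_gf_i(w,g)P_v(g)$, using the law of user $i$'s cohort. Then $\Pr[w\mid v]=\prod_i\bar f_i$. Since $\partial_hP_v$ has total mass zero, (9) gives
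$$|\partial_h\ln\bar f_i|\le(e^\epsilon-1)\cdot4p\gamma\le8\epsilon p\gamma.$$
This holds for *every* unit $h\in H_0$, so it bounds the norm of the gradient projected onto $H_0$. That is,
$$\sum_h(\partial_h\ln\bar f_i)^2\le64\epsilon^2p^2\gamma^2.$$

The scores of different users are orthogonal, as in [11]. Indeed, for $i\ne i'$,
$$\sum_w\partial_h\bar f_i\;\partial_h\bar f_{i'}\prod_{k\ne i,i'}\bar f_k=0,$$
because $\sum_w\prod_kf_k(w,g_k)=1$ for all inputs and $\partial_hP_v$ has mass zero. Hence $I\le64n\epsilon^2p^2\gamma^2$. By Step 1, accuracy requires
$$n>m/(128\epsilon^2p^2\gamma^2).$$

*Step 4: No privacy.* Suppose that $n\le R/(6p^2\gamma^2)$. In each cohort, replace $P_v$ by
$$\tilde P_v=(\bar Q+\beta)Y_v/(1+\zeta).$$
By (4), this changes the law of all $n$ inputs by at most $nm/\omega=o(1)$ in total variation. We have
$$(1+\zeta)\,\partial_h\tilde P_v=p\,a_hY_v+p(D_h\bar Q-a_h)Y_v+\beta\,\partial_hY_v.$$
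The Fisher information of $Y_v$ is at most that of its underlying Poisson counts. So for unit $h$,
$$\chi(\partial_hY_v\mid Y_v)^2\le2(p/2)^2/(p/8)=4p.$$
Submultiplicativity of $\chi$ and Lemma 6(a) now give
$$\chi(\partial_h\tilde P_v\mid\tilde P_v)\le p\,\chi(a_h\mid\bar Q)+3\sqrt\zeta.$$
By Lemma 6(b) and (4), each user contributes at most
$$2p^2\gamma^2m/R+18m\zeta\le3p^2\gamma^2m/R$$
to $I$. Thus $I\le m/2$ in the modified model. Since $\|\hat v-v\|^2\le m$, the bounds (8) hold in the original model up to a factor $1-o(1)$. This again contradicts accuracy.

Finally, $p^2\gamma^2=(9216K^2t)^t/F_t\le(\log m)^{O(t)}/F_t$, which gives both claims. ∎

Theorem 2 shows that the high degree of the statistic in Lemma 1 reflects a real obstacle. Effects of order below $t$ span at most $(L+1)^{t-1}$ dimensions per sketch, too few to describe $m$ items.

## 5 Evaluation of the Bounds

**Sketches of polynomial length.**

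***Corollary 1.*** Let $s=m^a$, $R=\lceil m^b\rceil$ and $L=\lceil m^c\rceil$, for constants $b\ge0$ and $c>0$ with $b+2c<a\le1$. Suppose that $(1-b)/c$ is not an integer, and let $t=\lceil(1-b)/c\rceil$. Then
$$n_\epsilon=\epsilon^{-2}m^{3-2a+t(a-b-c)+o(1)},\qquad n_\infty=m^{2+b-2a+t(a-b-c)+o(1)}.$$

*Proof.* Since $(t-1)c<1-b<tc$, this constant $t$ satisfies both (1) and (3). ∎

The exponent is discontinuous in $c$. For example, take $s=m^{0.8}$ and $R=1$. As $c$ falls through $1/3$, the private exponent jumps from $2.8$ to about $3.27$.

**Sketches of polylogarithmic length.**

***Corollary 2.*** If $s/R\ge m^{\Omega(1)}$ and $L\le(\log m)^{O(1)}$, then $n_\infty$ and $\epsilon^2n_\epsilon$ are at least $\exp(\Omega(\log^2m/\log\log m))$. If also $L\ge\log^4m$, both are $\exp(\Theta(\log^2m/\log\log m))$.

*Proof.* The largest $t$ allowed by (3) is $\Theta(\log m/\log\log m)$. When $L\ge\log^4m$, so is the smallest $t$ allowed by (1). In both cases $F_t=m^{\Theta(t)}$. ∎

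***Corollary 3.*** Let $R=1$, let $\epsilon$ be constant, and suppose that $\log s/\log\log m\to\infty$. Then $n_\epsilon$ is polynomial in $m$ if $L\ge s^{\Omega(1)}$, and superpolynomial if $L\le s^{o(1)}$.

*Proof.* In the first case we may take $L=\lceil s^c\rceil$ for a constant $0<c<1$. With $t=\lceil\log m/\log B\rceil$, Theorem 1 gives $n_\epsilon\le m^3s^{O(t)}=m^{O(1)}$.

In the second case, the largest $t$ allowed by (3) has $(L+1)^t>m/8$. Theorem 2 gives $n_\epsilon\ge s^{(1-o(1))t}$. This is superpolynomial because $\log s/\log(L+1)\to\infty$. ∎

**Comparison with Shin et al.** Corollary 2 of [1] bounds the error of their projected algorithm by a quantity that vanishes as $n$ grows. Its proof applies the Johnson–Lindenstrauss inequality to an error matrix that depends on $\Phi$. This step drops the component of the gradient in $\ker\Phi$, which the pseudo-inverse never restores. Our results show that changing the decoder cannot repair the method with polynomially many users.

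Let $\bar\Phi$ be $\Phi$ with the $d$ columns of the initial item matrix appended as rows. We assume that the initial profiles are independent of the data. Every iterate of Algorithm 2 of [1] has the form $V=\bar\Phi^T\Theta$ with $\Theta$ public. Put
$$z=\bar\Phi r,\qquad W=\bar\Phi\,\mathrm{diag}(y)\,\bar\Phi^T.$$
A user's profile gradient is proportional to $\Theta^T(z-W\Theta u)$. Her projected item gradient consists of the first $q$ rows of $-2(z-W\Theta u)u^T$. All her messages therefore depend on her data only through $(z,W)$, which is additive over ratings.

Suppose that the rows of $\bar\Phi$ are stored with $O(\log m)$-bit fixed-point entries. Reducing $(z,W)$ modulo a suitable integer $m^{O(1)}$ gives a sketch with $L=O((q+d)^2\log m)$. The reduction loses nothing except with probability $e^s2^{-m^2}$ per user, which the slack in (8) absorbs.

Thus, for polylogarithmic $q,d$ and $s\ge m^{\Omega(1)}$, every $\alpha$-accurate method based on $(z,W)$ needs $\exp(\Omega(\log^2m/\log\log m))$ users in our model. Drawing a fresh shared projection in each of $k$ iterations only replaces $q$ by $kq$. The conclusion therefore persists for polylogarithmic $k$.

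## 6 Related Work

The closest statistical model is that of Kota et al. [6]. They observe Poisson vectors through a few shared sensing matrices, and their sensor groups correspond to our cohorts. They prove identifiability and study Fisher information, but give no recovery guarantee. Vardi [7] earlier estimated Poisson traffic rates from fixed link counts. Azizyan et al. [5] prove inconsistency of a shared projection for covariance estimation, and obtain rates for independent projections. We know of no earlier matching sample bounds that optimize over shared sketches.

For private recommendation, Banerjee et al. [12] prove polynomial lower bounds for item clustering under LDP, with no sketch constraint. Zhou et al. [13] aggregate sparse vectors using separate hash functions for each client. Cohorts that share hash functions appear in RAPPOR [4].

Several of our tools are borrowed. The construction combines signed hashing [15], Appell polynomials [16] and column sampling [21]. Anderson et al. [14] use Poissonization and high-order cumulants to learn more mixture components than dimensions, and they prove hardness in low dimension. Bounding the effect of a shift by an entropy increment is familiar from random walks [19]. Maximal relation-free sets are standard in additive combinatorics [17] and have been applied to linear sketching [18]. Step 3 of Theorem 2 follows the Fisher information method of Barnes et al. [11]. The ingredient we believe to be new is the approximation in Lemmas 4 and 5, which controls both the dimension and the size of the remainder in an arbitrary finite abelian group.

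## 7 Conclusion

A shared sketch can support locally private matrix factorization even when it is much shorter than a user's list of ratings. The cost is governed by the least degree at which the sketches have as many monomials as there are items. With one polylogarithmic sketch and $s\ge m^{\Omega(1)}$, this cost is superpolynomial.

Our results are asymptotic. They concern constant accuracy, uniform Poisson sampling, and sketches chosen before the data are seen. We have not proved the lower bound for sampling without replacement, for adaptively chosen sketches, or for $L$ between roughly $\sqrt{s/R}$ and $s/R$, where Theorem 1 still applies.
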